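# Adaptation to equivariant polynomial estimators in Gaussian multi-way layouts

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a balanced multi-way layout with nominal covariates, a linear estimator commutes with relabelling of the levels exactly when it multiplies each MANOVA term by a matrix. Stein and Beran showed how to choose such multipliers from the data. This paper determines how far beyond linearity adaptation can go when the means are unrestricted and the errors are Gaussian with known variance. The layout is complete, *not necessarily balanced*, and has $p$ cells, a fixed response dimension, and a fixed number $k_0\ge2$ of nominal covariates, each with at least $p^\beta$ levels for some fixed $\beta>0$. The benchmark is the best equivariant polynomial estimator of degree $D$, chosen with knowledge of the means. We prove that: (a) for fixed $D$, the minimax regret per cell has order $1/p$; (b) for $D\sim\delta\log p/[(k_0-1)\log\log p]$, it equals $p^{-(1-\delta)+o(1)}$ if $0<\delta<1$ and tends to the risk of least squares if $\delta>1$. The upper bounds follow from a general oracle inequality for a Gaussian mean. A trimmed form of Stein's risk estimate matches the best linear combination of any $q$ polynomial estimators of fixed degree, with expected excess squared error at most $q^{1+o(1)}$. This requires no sample splitting and no bound on the mean, the dimension or the coefficients.

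*AMS subject classifications:* Primary 62C20, 62C25; secondary 62J07, 62J10.

*Keywords and phrases:* compound decision, estimated risk, linear aggregation, low-degree polynomials, unbalanced design.

> As far as I see, all a priori statements in physics have their origin in symmetry. — H. Weyl

## 1. Introduction

Consider $d$-dimensional responses classified by $k_0\ge2$ nominal covariates, the $k$-th of which has levels $1,\dots,p_k$. A *cell* is a combination of levels $i=(i_1,\dots,i_{k_0})$, so there are $p=\prod_kp_k$ cells. As in Beran [6], the model is

$$Y=CM+E. \tag{1.1}$$

The rows of the unknown $p\times d$ matrix $M$ are the cell means. The $n\times p$ incidence matrix $C$ assigns $n_i\ge1$ observations to cell $i$. Nothing is assumed about $M$. Except in Section 7, the entries of $E$ are independent $N(0,1)$ variables.

Put $w_i=n_i^{1/2}$, $W=\operatorname{diag}(w_i)$ and $Z=W^{-1}C'Y$. The vector $z=\operatorname{vec}(Z)$ is sufficient, and

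$$z=\xi+e,\qquad \xi=\operatorname{vec}(WM),\qquad e\sim N(0,I_{pd}). \tag{1.2}$$

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm. Loss and risk are

$$L(\hat\xi,\xi)=p^{-1}|\hat\xi-\xi|^2=p^{-1}|C\hat M-CM|^2,\qquad R(\hat\xi,\xi)=\mathrm EL(\hat\xi,\xi). \tag{1.3}$$

Least squares has risk $d$.

Beran [6] argues that candidate estimators for nominal covariates should respect permutations of the levels. His candidates are linear in the data. He shows that minimizing estimated risk does asymptotically as well as the best of them, for bounded penalty weights and bounded $p^{-1}|\xi|^2$. However, the invariance argument gives no reason to stop at linear candidates, and these cannot exploit sparse or low-rank interactions. How large a class of equivariant estimators can one adapt to?

For a single covariate this is Robbins's [18] compound decision problem. With scalar responses, equal replication and bounded means, even the best equivariant estimator can then be matched asymptotically (Greenshtein and Ritov [10], Jiang and Zhang [12]). Weinstein [24] studies this oracle in general permutation invariant problems. For two-way layouts, Brown, Mukherjee and Weinstein [8] adapt over linear shrinkage estimators in unbalanced additive models. Wu, Weinstein and Blei [25] fit general exchangeable priors to arrays by marginal likelihood.

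We grade equivariant estimators by polynomial degree. The risk of the best low-degree polynomial under a *known* prior is a standard proxy for what efficient algorithms achieve (Schramm and Wein [19], Semerjian [20]). Here there is no prior, and the best polynomial depends on $\xi$. Let $\mathcal F_D$ be the class of equivariant polynomial estimators of degree at most $D$, defined in Section 2. The *minimax regret* is

$$\Delta(D)=\inf_{\hat\xi}\sup_\xi\Big[R(\hat\xi,\xi)-\min_{f\in\mathcal F_D}R(f,\xi)\Big], \tag{1.4}$$

where the infimum is over all estimators.

Fix $d$, $k_0$ and $\beta>0$, and suppose that $\min_kp_k\ge p^\beta$. Theorem 6.2 shows that $\Delta(D)$ has order $1/p$ for fixed $D$, and that

$$\log[p\Delta(D)]\sim\min\{(k_0-1)D\log D,\ \log p\} \tag{1.5}$$

as $D$ and $p$ tend to infinity. There is a sharp threshold at

$$D^*=\frac{\log p}{(k_0-1)\log\log p}. \tag{1.6}$$

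For any fixed $\epsilon>0$, the regret tends to zero if $D\le(1-\epsilon)D^*$. It tends to $d$, the largest value possible, if $D\ge(1+\epsilon)D^*$.

The upper bounds rest on Theorem 6.1, an oracle inequality for an arbitrary linear space of polynomial estimators of a Gaussian mean. Section 3 defines the estimator. Sections 4 and 5 contain the constructions behind the upper and lower bounds. Section 6 proves the theorems and applies them to penalized least squares and to empirical Bayes estimation. Section 7 discusses the assumptions, and Section 8 works out an example.

## 2. Candidate polynomial estimators

Let $G$ be the group that permutes the levels of each covariate separately. It acts on cells, and hence on $z$, $\xi$ and $w=(w_i)$. Consider the maps $\phi:R^{pd}\times R^p\to R^{pd}$ whose components are polynomials of total degree at most $D$ and which satisfy

$$\phi(gx,gu)=g\phi(x,u)\qquad\text{for all }g\in G,\ x,\ u. \tag{2.1}$$

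The *candidate class* $\mathcal F_D$ consists of the estimators $f(z)=\phi(z,w)$. The second argument lets a candidate use the replication numbers. The coefficients of $\phi$ are unrestricted.

Let $P_s$, for $s\subset\{1,\dots,k_0\}$, be the MANOVA projections onto the overall mean, main effects and interactions. A $p\times p$ matrix commutes with $G$ exactly when its $(i,j)$ entry depends only on $\{k:i_k=j_k\}$. The $P_s$ span these matrices. Hence the equivariant linear functions of $Z$ are

$$Z\mapsto\sum_sP_sZA_s, \tag{2.2}$$

with arbitrary $d\times d$ matrices $A_s$. The candidates of Stein [21] and Beran [5] for balanced designs have this form.

Higher degrees add polynomials applied cell by cell and products of main effects. In a two-way table with scalar responses, they also add odd polynomial functions of the singular values. The size of the class does not grow with the layout.

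**Lemma 2.1.** *For $D\ge1$, $\dim\mathcal F_D\le q_D:=d\,(c_0D^{k_0-1})^D$, where $c_0=3(d+2)2^{k_0}$.*

*Proof.* Because $G$ is transitive on cells, $\phi$ is determined by its $d$ components at the cell $(1,\dots,1)$. Each of these is invariant under the stabilizer of that cell. The stabilizer carries any monomial of degree at most $D$ to one that involves only levels $1,\dots,D+1$.

Each component is therefore determined by its coefficients on monomials in at most $b=(d+1)(D+1)^{k_0}$ variables. Their number is at most $\binom{b+D}{D}\le[3(b+D)/D]^D\le(c_0D^{k_0-1})^D$. □

## 3. Estimated risk, trimming, and adaptation

This section and the next do not use the layout. Let $z=\xi+e$ with $e\sim N(0,I_\nu)$. Let $\mathcal F$ be any linear space of polynomial maps $R^\nu\to R^\nu$ of degree at most $D$, with $\dim\mathcal F\le q$, where $D,q\ge1$. Write $\nabla f$ for the Jacobian matrix, whose columns are the partial derivatives $\partial_\alpha f$. Put

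$$V(z)=\{f(z):f\in\mathcal F\}.$$

Stein's [22] unbiased estimate of $\mathrm E|f(z)-\xi|^2$ is

$$|z-f(z)|^2+2\operatorname{tr}\nabla f(z)-\nu. \tag{3.1}$$

Minimizing (3.1) over a linear space is the SURE-LET method of Blu and Luisier [7]. Without further conditions it can fail. For $\nu=1$ and $\mathcal F=\{cz:c\in R\}$ it gives $z-1/z$, which has infinite risk. The trouble arises wherever some candidate is small compared with its derivative.

We repair this by omitting a limited number of directions from the trace. Fix an integer $m\ge1$ and let

$$\tau=q\binom{D+2m+1}{D},\qquad \mathcal K=\{K=K':0\preceq K\preceq I_\nu,\ \operatorname{tr}K\le\tau\}. \tag{3.2}$$

The members of $\mathcal K$ are called *trimming matrices*. Define

$$\kappa(K,z)=\inf\{t\ge0:|(I-K)\nabla f(z)|\le t|f(z)|\text{ for all }f\in\mathcal F\}, \tag{3.3}$$

with $\inf\emptyset=\infty$. This function is convex and lower semicontinuous in $K$. Let $\hat K$ be its minimizer over $\mathcal K$ that has least Frobenius norm. The minimization is a semidefinite program, because a Schur complement turns the constraint in (3.3) into a linear matrix inequality in $(K,t^2)$.

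The *trimmed estimated risk* is

$$\hat r(f)=|z-f(z)|^2+2\operatorname{tr}[(I-\hat K)\nabla f(z)]-\nu. \tag{3.4}$$

Suppose that $\kappa(\hat K,z)<\infty$. Then $f(z)=0$ forces $(I-\hat K)\nabla f(z)=0$, so $\hat r$ is a strictly convex quadratic function of the fitted value $f(z)$. The *adaptive estimator* $\hat\xi$ is the minimizing fitted value. It is the element of $V(z)$ that satisfies

$$\langle\hat\xi,f(z)\rangle=\langle z,f(z)\rangle-\operatorname{tr}[(I-\hat K)\nabla f(z)]\qquad\text{for all }f\in\mathcal F. \tag{3.5}$$

If $\kappa(\hat K,z)=\infty$, set $\hat\xi=0$. This event will be shown to have probability zero. Both $\hat K$ and $\hat\xi$ are semialgebraic functions of $z$, hence measurable.

For instance, take $\mathcal F=\{cz:c\in R\}$, $q=D=m=1$ and $\nu\ge4$. Then $\hat K=(4/\nu)I$ and $\hat\xi=[1-(\nu-4)/|z|^2]z$. Trimming thus plays the role of the $-2$ in the James–Stein estimator.

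Matching the best member of a linear space is the linear aggregation problem of Nemirovski [15] and Tsybakov [23]. Its cost has order $q$ when the candidates are nonrandom. For candidates computed from the same data, Bellec [3] treats selection among affine estimators. Peng [17] obtains the optimal rate for linear aggregation of affine estimators under a stable rank condition. Bellec and Zhang [4] and Barnhard [2] analyze (3.1) for nonlinear candidates under Lipschitz or related regularity conditions. The analysis of (3.5) uses only the degree and the dimension of $\mathcal F$.

## 4. Trimming matrices

We construct a trimming matrix that is a smooth function of the noise and reproduces every candidate fit. It depends on $\xi$, so it is not available to the statistician. We then show that replacing it by $\hat K$ costs little.

### 4.1. Facts about Gaussian space

The following results are standard; see Janson [11] and Nualart [16, Chapter 1]. A square-integrable function of $e\sim N(0,I_\nu)$, possibly matrix valued, has a Hermite expansion $F=\sum_{j\ge0}F_j$. Write $\|F\|^2=\mathrm E|F(e)|^2$.

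- **(G1)** If $e$ and $\tilde e$ are jointly Gaussian standard normal vectors with cross-covariance $\rho I$, then $\mathrm E\langle F_j(e),F_l(\tilde e)\rangle=\rho^j\|F_j\|^2\,1\{j=l\}$.
- **(G2)** $F$ has square-integrable weak derivatives if and only if $\sum_jj\|F_j\|^2<\infty$. This sum then equals $\sum_\alpha\|\partial_\alpha F\|^2$.
- **(G3)** For $0<\rho<1$, the operator $O_\rho F(x)=\mathrm EF(\rho x+\sqrt{1-\rho^2}\,e)$ multiplies $F_j$ by $\rho^j$. For bounded $F$,
$$\partial_\alpha O_\rho F(x)=\rho(1-\rho^2)^{-1/2}\,\mathrm E\big[e_\alpha F(\rho x+\sqrt{1-\rho^2}\,e)\big].$$
- **(G4)** If a vector field $u$ and its weak derivatives are square integrable, then $\mathrm E(\langle u,e\rangle-\operatorname{tr}\nabla u)^2\le\|u\|^2+\|\nabla u\|^2$.
- **(G5)** A real polynomial $F$ of degree $j$ satisfies $\mathrm EF^4\le9^j(\mathrm EF^2)^2$.

### 4.2. A smooth trimming matrix

For a matrix-valued function $U$, define the pointwise seminorm

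$$\gamma(U)=\sup_{|x|=1}\Big(\sum_\alpha|(\partial_\alpha U)x|^2\Big)^{1/2}. \tag{4.1}$$

**Lemma 4.1.** *For every $\xi$ there is a weakly differentiable map $U:R^\nu\to\mathcal K$ such that*

(a) $U(e)f(\xi+e)=f(\xi+e)$ *for every $f\in\mathcal F$;*

(b) $\|U\|^2+\sum_\alpha\|\partial_\alpha U\|^2\le\tau$;

(c) $\mathrm E\gamma(U)^2\le m4^m\tau^{1/m}$.

The projection onto $V(z)$ satisfies (a), but it can rotate arbitrarily fast. We enlarge $V(z)$ so that it is constant along a random sphere through $z$, and then average over the sphere. Restricting polynomials to random Gaussian circles is an idea of Kane [13]. The gain of derivatives by averaging is analogous to velocity averaging in kinetic theory [9].

*Proof.* Let $e_0=e,e_1,\dots,e_{2m}$ be independent $N(0,I_\nu)$ vectors, and put $e(t)=\sum_lt_le_l$ for $t\in R^{2m+1}$. Let $\Phi$ be the orthogonal projection onto

$$\operatorname{span}\{f(\xi+e(t)):f\in\mathcal F,\ t\in R^{2m+1}\}.$$

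As a polynomial in $t$, each $f(\xi+e(t))$ has at most $\binom{D+2m+1}{D}$ vector coefficients. Hence $\Phi$ has rank at most $\tau$. Define

$$U(e_0)=\mathrm E(\Phi\mid e_0). \tag{4.2}$$

Then $U$ takes values in the convex set $\mathcal K$, and (a) holds.

The projection $\Phi$ depends on $e_0,\dots,e_{2m}$ only through their linear span. An orthogonal transformation acting on the index $l$ preserves both that span and the joint distribution. It follows that $U$ is an even function, so that $U_j=0$ for odd $j$. It also follows that

$$\mathrm E[\Phi\mid e(t)]=U(e(t))\qquad\text{whenever }|t|=1. \tag{4.3}$$

Let $dt$ be the uniform probability measure on the unit sphere of $R^{2m+1}$. For even $j$,

$$\mu_j:=\int t_0^j\,dt=\prod_{l=1}^m\frac{2l-1}{j+2l-1}. \tag{4.4}$$

With sums running over even $j\le J$, put

$$\Psi=\sum_j\mu_j^{-1}\int U_j(e(t))\,dt,\qquad \Sigma_J=\sum_j\mu_j^{-1}\|U_j\|^2.$$

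By (4.3), $\mathrm E\langle\Phi,\Psi\rangle=\Sigma_J$. The vectors $e(t)$ and $e(\tilde t)$ have cross-covariance $\langle t,\tilde t\rangle I$, so (G1) gives $\mathrm E|\Psi|^2=\Sigma_J$. By the Cauchy–Schwarz inequality, $\Sigma_J\le\mathrm E|\Phi|^2\le\tau$. Thus

$$\sum_{j\text{ even}}\mu_j^{-1}\|U_j\|^2\le\tau. \tag{4.5}$$

Since $\mu_j\le1/(j+1)$, assertion (b) follows from (4.5) and (G2).

To prove (c), let $\lambda=2m\tau^{1/m}$ and $\rho=\exp(-1/\lambda)$. Write

$$U=\sum_{l=1}^m(-1)^{l+1}\binom mlO_{\rho^l}U+(I-O_\rho)^mU. \tag{4.6}$$

For a unit vector $x$ we have $|Ux|\le1$. Therefore (G3) and Bessel's inequality give, at every point,

$$\gamma(O_{\rho^l}U)^2\le\frac{\rho^{2l}}{1-\rho^{2l}}\le\frac\lambda2=m\tau^{1/m}.$$

For even $j\ge2$, (4.4) gives $j\mu_j\le(2m/j)^{m-1}$. Also $(1-\rho^j)^{2m}\le(1-\rho^j)^{m-1}\le(j/\lambda)^{m-1}$. By (G2) and (4.5),

$$\mathrm E\gamma\big((I-O_\rho)^mU\big)^2\le\sum_jj(1-\rho^j)^{2m}\|U_j\|^2\le\tau(2m/\lambda)^{m-1}=\tau^{1/m}.$$

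Minkowski's inequality applied to (4.6) now yields (c). □

### 4.3. Comparing two trimming matrices

**Lemma 4.2.** *Let $K_1,K_2\in\mathcal K$, let $J$ be a $\nu\times\nu$ matrix, and put $a_l=|(I-K_l)J|$. Then*

$$|\operatorname{tr}[(K_1-K_2)J]|\le6\tau^{1/2}(a_1+a_2). \tag{4.7}$$

*Proof.* Let $\Omega_l$ be the spectral projection of $K_l$ for the interval $[1/2,1]$. Its rank is at most $2\tau$, and $|(I-\Omega_l)J|\le2a_l$. So $(\Omega_1-\Omega_2)J$ has rank at most $4\tau$ and Frobenius norm at most $2(a_1+a_2)$. Its trace is at most $4\tau^{1/2}(a_1+a_2)$ in absolute value.

Next, $K_l-\Omega_l=\varphi(K_l)(I-K_l)$, where $\varphi(x)=x/(1-x)$ on $[0,1/2)$ and $\varphi(x)=-1$ on $[1/2,1]$. Because $|\varphi(x)|\le2x$, we have $|\varphi(K_l)|\le2\tau^{1/2}$. Hence $|\operatorname{tr}[(K_l-\Omega_l)J]|\le2\tau^{1/2}a_l$. Adding the three bounds proves (4.7). □

## 5. Constructing oracle estimators

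This section constructs an equivariant polynomial whose coefficients carry a large amount of information about $\xi$. It is the gradient of a statistic that correlates pattern counts in two arrays. Such statistics come from work on graph matching, notably Barak et al. [1] and Mao et al. [14].

Take $d=1$, and let $p$ and $\ell=D+1$ tend to infinity with

$$\min_kp_k\ge p^\beta,\qquad \ell\log\ell=O(\log p). \tag{5.1}$$

In particular, $\ell=o(\log p)$. All statements below are for sufficiently large $p$.

### 5.1. A family of patterns

A *vertex* is a pair $(k,x)$, where $x$ is a level of covariate $k$. Cell $i$ has the $k_0$ vertices $(k,i_k)$. The vertices of a set of cells are those of its members. A *pattern* is a $G$-orbit of sets of $\ell$ cells.

Let $v=\lceil\ell/\log\ell\rceil$ and $h_0=\lceil2/\beta\rceil+2$. The *skeleton* consists of the cells

$$(h,x,\dots,x)\quad\text{and}\quad(x,h,\dots,h),\qquad1\le h\le h_0,\quad1\le x\le v.$$

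Its size is $s_0\le2h_0v=o(\ell)$. Let $\mathcal H$ be the family of orbits of those $\ell$-subsets of $\{1,\dots,v\}^{k_0}$ that contain the skeleton. There are

$$\binom{v^{k_0}-s_0}{\ell-s_0}\ge(v^{k_0}/\ell)^{\ell-s_0}$$

such subsets. Each uses all $v$ levels of every covariate, so at most $(v!)^{k_0}$ of them lie in one orbit. Consequently,

$$\log\#\mathcal H\ge(k_0-1-o(1))\,\ell\log\ell. \tag{5.2}$$

Call two vertices of a set $S$ *adjacent* if some cell of $S$ contains both. The skeleton ensures the following property.

**(C)** *Let $S\in H\in\mathcal H$, and let $X$ be a set of fewer than $h_0$ vertices. Then the vertices of $S$ outside $X$ form a connected graph. Moreover, every vertex of $S$ lies in a cell of $S$ that has a vertex outside $X$.*

To see this, relabel so that $S$ contains the skeleton. Choose $h\le h_0$ such that neither $(1,h)$ nor $(2,h)$ is in $X$. These two vertices are adjacent, and every vertex of $S$ shares a skeleton cell with one of them.

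### 5.2. The oracle polynomial

Fix $a\ge1$ and write $x^S=\prod_{i\in S}x_i$. Define

$$T_H(x)=(\#H)^{-1/2}\sum_{S\in H}x^S,\qquad \psi_\xi(z)=\frac1{\ell a^\ell\,\#\mathcal H}\sum_{H\in\mathcal H}T_H(\xi)\nabla T_H(z). \tag{5.3}$$

For fixed $\xi$, the map $\psi_\xi$ is the gradient of a $G$-invariant polynomial of degree at most $D+1$. It therefore belongs to $\mathcal F_D$.

**Lemma 5.1.** *Assume (5.1), and let $\xi\sim N(0,aI_p)$ be independent of $e$. Then*

$$\mathrm E\langle\xi,\psi_\xi(z)\rangle=\mathrm E\langle z,\psi_\xi(z)\rangle=1,\qquad \mathrm E|\psi_\xi(z)|^2\le\frac{1+o(1)}{ap}+\frac{18^\ell}{\#\mathcal H}. \tag{5.4}$$

*Proof.* Since $T_H$ is multilinear, the conditional means of $T_H(z)$ and $\nabla T_H(z)$ given $\xi$ are $T_H(\xi)$ and $\nabla T_H(\xi)$. Also $\langle x,\nabla T_H(x)\rangle=\ell T_H(x)$ and $\mathrm ET_H(\xi)^2=a^\ell$. These facts give the two equalities.

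For the inequality we bound

$$I(H,H')=\mathrm E\big[T_H(\xi)T_{H'}(\xi)\langle\nabla T_H(z),\nabla T_{H'}(z)\rangle\big].$$

We have $\mathrm E|\nabla T_H(z)|^2=\ell(1+a)^{\ell-1}$. The Cauchy–Schwarz inequality and (G5), applied to each component of the gradient, give

$$I(H,H)\le9^\ell a^\ell\,\ell(1+a)^{\ell-1}\le18^\ell\,\ell a^{2\ell}. \tag{5.5}$$

It remains to prove that, uniformly over $H\ne H'$,

$$I(H,H')\le\ell^2a^{2\ell-1}/p+o(1/p). \tag{5.6}$$

*Step 1: expansion.* By (5.3),

$$I(H,H')=\frac1{\#H\,\#H'}\sum_{\substack{S_1,S_3\in H\\S_2,S_4\in H'}}\ \sum_{i\in S_3\cap S_4}\mathrm E\big[\xi^{S_1}\xi^{S_2}z^{S_3\setminus\{i\}}z^{S_4\setminus\{i\}}\big]. \tag{5.7}$$

Each expectation factors over cells. It vanishes unless every cell lies in an even number of the four sets, so we keep only such quadruples. A cell with two factors contributes at most $2a$, and a cell with four contributes at most $3(2a)^2$. Each expectation is therefore at most $(4a)^{2\ell}$.

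For a vertex $u$ of the union, let $c(u)\in\{2,3,4\}$ count the sets $S_j$ that have $u$ as a vertex. Put

$$\omega=\prod_{u=(k,x)}p_k^{-(c(u)-2)/2}.$$

Since the counts $c(u)$ for each covariate sum to $4v$, the number $b_k$ of levels of covariate $k$ used by the union satisfies $\prod_kp_k^{b_k}=p^{2v}\omega$.

*Step 2: quadruples with $\omega\le p^{-1-\beta/2}$.* Each $S_j$ is the image of a fixed representative of its orbit under injections of $\{1,\dots,v\}$ into the levels of each covariate. For one covariate, the coincidences among the $4v$ images form one of at most $(4v)^{4v}$ partitions. These partitions determine $\omega$. Given the partitions, there are at most $p^{2v}\omega$ choices for the injections.

On the other hand, both $\#H$ and $\#H'$ are at least $\prod_k\binom{p_k}{v}\ge p^vv^{-k_0v}$. The contribution of these quadruples to (5.7) is thus at most

$$\ell\,(4a)^{2\ell}(4v)^{6k_0v}p^{-1-\beta/2}=\exp(O(\ell))\,p^{-1-\beta/2}=o(1/p).$$

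*Step 3: quadruples with $\omega>p^{-1-\beta/2}$.* Two facts hold for these quadruples.

First, the set $X=\{u:c(u)\ge3\}$ has fewer than $h_0$ elements, because $\omega\le p^{-\beta\,\#X/2}$.

Second, at most one cell has $c(u)=4$ at all its vertices. Two distinct such cells would supply one vertex of every covariate and one further vertex, giving $\omega\le p^{-1-\beta}$.

A vertex $u\notin X$ of $S_j$ belongs to exactly one other set $S_{j'}$. By evenness, every cell of $S_j$ through $u$ also lies in $S_{j'}$. Adjacent vertices of $S_j$ outside $X$ therefore have the same partner index $j'$. By (C), all vertices of $S_j$ outside $X$ have the same partner.

The four indices thus split into two pairs $\{j,j'\}$ and $\{l,l'\}$. Paired sets contain the same cells among those that have a vertex outside $X$. By the second part of (C), paired sets have the same vertices.

Evenness gives $S_j\triangle S_{j'}=S_l\triangle S_{l'}$. If this set were nonempty, it would contain at least two cells, because all four sets have size $\ell$. Each of these cells lies in a set from each pair, so all its vertices have $c(u)=4$. This contradicts the second fact. Hence paired sets are equal.

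Because $H\ne H'$, we must have $S_1=S_3$ and $S_2=S_4$. The second fact then gives $S_3\cap S_4=\{i\}$, and the expectation in (5.7) equals $a^{2\ell-1}$. By transitivity, each cell lies in a fraction $\ell/p$ of the members of any pattern. These quadruples therefore contribute at most $p(\ell/p)^2a^{2\ell-1}$, which proves (5.6).

Summing (5.5) and (5.6) over $H$ and $H'$ gives (5.4). □

## 6. Oracle inequality and asymptotic theory

The first theorem concerns the general setting of Section 3.

**Theorem 6.1.** *Let $z\sim N(\xi,I_\nu)$. Let $\mathcal F$ be a linear space of polynomial maps $R^\nu\to R^\nu$ of degree at most $D$, with dimension at most $q$. For any integer $m\ge1$, define $\tau$ by (3.2) and $\hat\xi$ by (3.5). Then, for every $\xi\in R^\nu$,*

$$\mathrm E|\hat\xi-\xi|^2\le\mathrm E\min_{f\in\mathcal F}|f(z)-\xi|^2+169\,m4^m\tau^{1+1/m}. \tag{6.1}$$

*Proof.* Take $U$ from Lemma 4.1 and write $\gamma=\gamma(U)$. Differentiate identity (a) of that lemma for each member of a basis of $\mathcal F$. Outside a single null set,

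$$(I-U)\partial_\alpha f(z)=(\partial_\alpha U)f(z)\qquad\text{for all }f\in\mathcal F\text{ and all }\alpha. \tag{6.2}$$

Hence $|(I-U)\nabla f(z)|\le\gamma|f(z)|$. Since $\hat K$ minimizes (3.3),

$$\kappa(\hat K,z)\le\kappa(U,z)\le\gamma<\infty\qquad\text{almost surely.} \tag{6.3}$$

Let $\zeta$ be the vector with components $\zeta_j=(Ue)_j-\sum_\alpha\partial_\alpha U_{j\alpha}$. Applying (G4) to each row of $U$ and using Lemma 4.1(b) gives $\mathrm E|\zeta|^2\le\tau$. By the symmetry of $U$, Lemma 4.1(a) and (6.2),

$$\langle\zeta,f(z)\rangle=\langle e,f(z)\rangle-\operatorname{tr}[(I-U)\nabla f(z)].$$

Comparison with (3.5) shows that, for every $f\in\mathcal F$,

$$\langle\hat\xi-\xi,f(z)\rangle=\langle\zeta,f(z)\rangle+\operatorname{tr}[(\hat K-U)\nabla f(z)].$$

By Lemma 4.2 and (6.3), the last term is at most $12\tau^{1/2}\gamma|f(z)|$ in absolute value. Let $\Pi$ be the orthogonal projection onto $V(z)$. Then

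$$|\Pi(\hat\xi-\xi)|\le|\zeta|+12\tau^{1/2}\gamma.$$

Minkowski's inequality and Lemma 4.1(c) yield

$$\mathrm E|\Pi(\hat\xi-\xi)|^2\le169\,m4^m\tau^{1+1/m}. \tag{6.4}$$

Finally, $\hat\xi\in V(z)$ implies $|\hat\xi-\xi|^2=\min_f|f(z)-\xi|^2+|\Pi(\hat\xi-\xi)|^2$. □

The minimum in (6.1) lies inside the expectation. Thus $\hat\xi$ competes with every estimator $\sum_jc_j(z)f_j(z)$ with $f_j\in\mathcal F$, however the coefficients depend on the data.

For fixed $D$ and $q\ge2$, the choice $m=\lceil(\log q)^{1/2}\rceil$ makes the remainder $q\exp(O((\log q)^{1/2}))$. No estimator can have a remainder below $q$ in general, as is seen by taking $\mathcal F$ to be a $q$-dimensional space of constant maps.

Return now to the layout. Let $\hat\xi_D$ be the estimator (3.5) with $\mathcal F=\mathcal F_D$, $q=q_D$ and $m=\lceil D^{1/2}\rceil$. Since $\tau\le q_D(D+1)^{2m+1}$, we have $\log\tau\le(k_0-1)D\log D+O(D)$ and $m^{-1}\log\tau=O(D)$. Therefore, for every complete design, every $D\ge1$ and every $\xi$,

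$$R(\hat\xi_D,\xi)\le\mathrm E\min_{f\in\mathcal F_D}L(f(z),\xi)+p^{-1}(c_1D^{k_0-1})^D, \tag{6.5}$$

where $c_1$ depends only on $d$ and $k_0$. The next theorem shows that the growth of this remainder is optimal on the logarithmic scale.

**Theorem 6.2.** *Fix $d\ge1$, $k_0\ge2$ and $\beta>0$. Consider model (1.1) with independent $N(0,1)$ errors, along any sequence of complete designs with $p\to\infty$ and $\min_kp_k\ge p^\beta$.*

(i) *If $D\ge1$ is fixed, then $d/4\le p\Delta(D)\le(c_1D^{k_0-1})^D$.*

(ii) *If $D\to\infty$, then $\log[p\Delta(D)]\sim\min\{(k_0-1)D\log D,\ \log p\}$.*

(iii) *If $\liminf\,(k_0-1)D\log D/\log p>1$, then $\Delta(D)\to d$.*

*Proof.* The upper bounds follow from (6.5) and from $\Delta(D)\le d$, which least squares guarantees.

For the lower bounds, give $\xi$ the prior $N(0,aI_{pd})$. Every estimator then has average risk at least $da/(1+a)$. Suppose that, for scalar responses, we choose a candidate $f_\xi\in\mathcal F_D$ for each $\xi$. Applying this choice separately to each of the $d$ response components gives

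$$p\Delta(D)\ge d\Big[\frac{pa}{1+a}-\mathrm E|f_\xi(z)-\xi|^2\Big]. \tag{6.6}$$

Here the expectation is over both $\xi$ and $e$ in the scalar model.

For (i), take $a=1$ and $f_\xi(z)=(z+P_\emptyset\xi)/2$. The vector $P_\emptyset\xi$ is constant across cells, so $f_\xi\in\mathcal F_1$. The expectation in (6.6) is $p/4+(p-1)/4$, which gives $p\Delta(D)\ge d/4$.

For (ii) and (iii), note that $\Delta(D)$ is nondecreasing in $D$. We may therefore replace $D$ by its minimum with $\lceil3\log p/\log\log p\rceil$. For large $p$ this changes neither the right side of (ii) nor the hypothesis of (iii), and it ensures (5.1).

For (ii), take $a=1$, $B=2/p+18^\ell/\#\mathcal H$ and $f_\xi(z)=z/2+\psi_\xi(z)/(2B)$. By Lemma 5.1, for large $p$,

$$\mathrm E|f_\xi(z)-\xi|^2\le\frac p2-\frac1{2B}+\frac1{4B}.$$

Hence

$$p\Delta(D)\ge\frac d{4B}\ge\frac d{12}\min\{p,\ 18^{-\ell}\#\mathcal H\}.$$

Now apply (5.2).

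For (iii), fix $a\ge1$ and take $f_\xi=ap\,\psi_\xi$. The hypothesis and (5.2) give $18^\ell/\#\mathcal H=o(1/p)$. By Lemma 5.1,

$$\mathrm E|f_\xi(z)-\xi|^2\le ap-2ap+(1+o(1))ap=o(p).$$

Thus $\liminf\Delta(D)\ge da/(1+a)$. Let $a\to\infty$. □

In particular, suppose that $D\sim\delta D^*$, with $D^*$ as in (1.6). If $0<\delta<1$, then $\Delta(D)=p^{-(1-\delta)+o(1)}$, and $\hat\xi_D$ attains this rate. If $\delta>1$, no estimator has asymptotically smaller maximum regret than least squares. The lower bounds use only candidates that ignore $w$, so imbalance does not move the threshold.

Below the threshold one estimator serves all smaller degrees. Choose $D_p\to\infty$ with $D_p\log D_p=o(\log p)$, and put $\hat\xi_*=\hat\xi_{D_p}$. By (6.5), its regret is at most $p^{-1+o(1)}$ against every $\mathcal F_D$ with $D\le D_p$. We record two consequences.

For nominal covariates, the penalized least squares candidates of Beran [6] are

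$$\hat\xi_{pls}(N)=\tilde W[\tilde W^2+Q(N)]^{-1}\tilde Wz,\qquad\tilde W=I_d\otimes W,\qquad Q(N)=\sum_sN_s\otimes P_s,$$

where the weights $N_s$ are positive semidefinite $d\times d$ matrices.

**Corollary 6.3.** *Suppose that $\max_in_i/\min_in_i\le b$ for a fixed $b$. For every finite $a>0$,*

$$\limsup_{p\to\infty}\ \sup_{|\xi|^2\le ap}\Big[R(\hat\xi_*,\xi)-\mathrm E\inf_NL(\hat\xi_{pls}(N),\xi)\Big]\le0,$$

*where the infimum is over all positive semidefinite weights.*

*Proof.* Let $\bar n=\max_in_i$ and $A=[\bar nI+Q(N)]^{-1}$. The matrix $A$ commutes with $G$, and

$$\hat\xi_{pls}(N)=\sum_{j\ge0}\tilde W[A(\bar nI-\tilde W^2)]^jA\tilde Wz.$$

With $\bar n$ treated as a coefficient, the $j$-th term belongs to $\mathcal F_{2j+3}$. Its norm is at most $(1-1/b)^j|z|$. Thus each $\hat\xi_{pls}(N)$ lies within $\epsilon_p|z|$ of a member of $\mathcal F_{D_p}$, where $\epsilon_p\to0$ does not depend on $N$.

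Since $|\hat\xi_{pls}(N)|\le|z|$, the two losses differ by at most $p^{-1}[2\epsilon_p|z|(|z|+|\xi|)+\epsilon_p^2|z|^2]$. The expectation of this tends to zero uniformly over $|\xi|^2\le ap$. Apply (6.5). □

**Corollary 6.4.** *Suppose that each cell has one observation.*

(a) *Under any $G$-invariant prior, the average risk of $\hat\xi_D$ exceeds that of any polynomial estimator of degree at most $D$ by no more than $p^{-1}(c_1D^{k_0-1})^D$.*

(b) *Let the cell means be the initial block of a fixed infinite random array whose law is invariant under separate finite permutations of the levels of each covariate. Assume that $\mathrm E\exp(t|M_{(1,\dots,1)}|)<\infty$ for some $t>0$. As $\min_kp_k\to\infty$, the average risk of $\hat\xi_*$ minus the Bayes risk tends to zero.*

*Proof.* If $f$ is a polynomial of degree at most $D$, then $(\#G)^{-1}\sum_gg^{-1}f(gz)$ belongs to $\mathcal F_D$. By convexity and invariance, its average risk is no larger than that of $f$. Thus (a) follows from (6.5).

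For (b), let $B_\infty$ be the minimum mean squared error for estimating $M_{(1,\dots,1)}$ from the whole infinite noisy array. By symmetry, the Bayes risk in every finite layout is at least $B_\infty$.

Fix $\epsilon>0$. By martingale convergence, a function of finitely many observations has error at most $B_\infty+\epsilon$. The joint law of those observations has an exponential moment, so polynomials are dense in its $L^2$ space. Some fixed polynomial therefore has error at most $B_\infty+2\epsilon$. In all large layouts, relabelled copies of it estimate every cell with that error, and its degree is at most $D_p$. Apply (a). □

The estimators in Corollary 6.4 do not use the prior.

## 7. Extensions

### 7.1. Unknown error variance

Suppose that the errors are $N(0,\sigma^2)$. By rescaling, Theorem 6.1 holds with the trace in (3.5) and the remainder in (6.1) multiplied by $\sigma^2$. Write that remainder as $\sigma^2\Lambda$. The matrix $\hat K$ does not involve $\sigma$, so $\hat\xi=\Pi z-\sigma^2u(z)$ for a known function $u$. From $\sigma^2u=\Pi e-\Pi(\hat\xi-\xi)$ and (6.4),

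$$\mathrm E|\sigma^2u|^2\le2\sigma^2(pd+\Lambda).$$

If $n>p$, the residual mean square $\hat\sigma^2$ is unbiased and independent of $z$, with variance $2\sigma^4/[(n-p)d]$. Substituting it for $\sigma^2$ increases $\mathrm E|\hat\xi-\xi|^2$ by at most

$$\frac{4\sigma^2(pd+\Lambda)}{(n-p)d}.$$

When $n\ge2p$, this changes only the constant in (6.5).

### 7.2. Unknown error distribution

Beran [6] needs only independent, identically distributed errors with mean zero, variance one and a finite fourth moment. Under that assumption alone, adaptation already fails at degree three.

Take $d=1$ and $n=p$. With probability $1/2$, let the means be independent standard normals and the errors independent random signs. Otherwise interchange the two distributions. The data have the same law in both cases, so the posterior mean is $z/2$ and the Bayes risk is $1/2$.

In the two cases, $\mathrm E[(\xi_i-z_i/2)z_i^3]=\pm1$ respectively, and $\mathrm Ez_i^6=76$. The candidate $z_i/2\pm z_i^3/76$ therefore has average risk $1/2-1/76$. If the supremum in (1.4) also ranges over these two error laws, the minimax regret is at least $1/76$ for every $p$ and every $D\ge3$.

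### 7.3. Incomplete designs and ordinal covariates

For an incomplete design, set $Z_i=0$ and $w_i=0$ in the empty cells, and keep only the observed components of each candidate. Then (6.5) holds with the loss summed over observed cells.

For ordinal covariates, any finite list of linear smoothers can be adjoined to $\mathcal F_D$. Theorem 6.1 then applies with $q$ increased by the length of the list. No lower bounds are claimed in these two settings.

## 8. Example

Consider an unreplicated $t\times t$ table with $d=1$ and $t$ even. In this section, arrange $M$, $E$ and $Z=M+E$ as $t\times t$ matrices. Let $M=xy'$, where $x$ and $y$ are sign vectors whose entries sum to zero.

This mean is a pure interaction. It has squared norm $t^2$ and lies in a MANOVA subspace of dimension $(t-1)^2$. The smallest risk among the linear estimators (2.2) is therefore

$$\frac{(t-1)^2}{t^2+(t-1)^2}\longrightarrow\frac12.$$

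In particular, no penalized least squares candidate for nominal covariates does better.

The cubic map $f(Z)=t^{-2}ZZ'Z$ belongs to $\mathcal F_3$, and $f(M)=M$. The difference $ZZ'Z-MM'M$ is a sum of seven products. Six of them contain $M$ and so have rank at most one, with norm at most $t^2|E|_{spec}$ or $t|E|_{spec}^2$. The seventh satisfies $|EE'E|\le t^{1/2}|E|_{spec}^3$.

Since $\mathrm E|E|_{spec}^6=O(t^3)$, it follows that $\mathrm E|f(Z)-M|^2=O(t)$. By (6.5), the risk of $\hat\xi_3$ at this mean is $O(p^{-1/2})$. At every other mean, its risk exceeds that of the best estimator (2.2) by at most $O(1/p)$.

## References

[1] Barak, B., Chou, C.-N., Lei, Z., Schramm, T. and Sheng, Y. (2019). (Nearly) efficient algorithms for the graph matching problem on correlated random graphs. In *Advances in Neural Information Processing Systems* **32**.

[2] Barnhard, H. (2026). Model averaging for spatial shrinkage. arXiv:2606.12324.

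[3] Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. *Annals of Statistics* **46** 30–59.

[4] Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics* **49** 1864–1903.

[5] Beran, R. (2008). Estimating a mean matrix: Boosting efficiency by multiple affine shrinkage. *Annals of the Institute of Statistical Mathematics* **60** 843–864.

[6] Beran, R. (2013). Multivariate regression through affinely weighted penalized least squares. In *From Probability to Statistics and Back: High-Dimensional Models and Processes. IMS Collections* **9** 33–46.

[7] Blu, T. and Luisier, F. (2007). The SURE-LET approach to image denoising. *IEEE Transactions on Image Processing* **16** 2778–2786.

[8] Brown, L. D., Mukherjee, G. and Weinstein, A. (2018). Empirical Bayes estimates for a two-way cross-classified model. *Annals of Statistics* **46** 1693–1720.

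[9] Golse, F., Lions, P.-L., Perthame, B. and Sentis, R. (1988). Regularity of the moments of the solution of a transport equation. *Journal of Functional Analysis* **76** 110–125.

[10] Greenshtein, E. and Ritov, Y. (2009). Asymptotic efficiency of simple decisions for the compound decision problem. In *Optimality: The Third Erich L. Lehmann Symposium. IMS Lecture Notes–Monograph Series* **57** 266–275.

[11] Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

[12] Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Annals of Statistics* **37** 1647–1684.

[13] Kane, D. M. (2011). The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Computational Complexity* **20** 389–412.

[14] Mao, C., Wu, Y., Xu, J. and Yu, S. H. (2024). Testing network correlation efficiently via counting trees. *Annals of Statistics* **52** 2483–2505.

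[15] Nemirovski, A. (2000). Topics in non-parametric statistics. In *Lectures on Probability Theory and Statistics. Lecture Notes in Mathematics* **1738** 85–277. Springer, Berlin.

[16] Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, Berlin.

[17] Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

[18] Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. In *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability* 131–148. University of California Press.

[19] Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *Annals of Statistics* **50** 1833–1858.

[20] Semerjian, G. (2024). Matrix denoising: Bayes-optimal estimators via low-degree polynomials. arXiv:2402.16719.

[21] Stein, C. (1966). An approach to the recovery of inter-block information in balanced incomplete block designs. In *Festschrift for Jerzy Neyman* (F. N. David, ed.) 351–364. Wiley, New York.

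[22] Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* **9** 1135–1151.

[23] Tsybakov, A. B. (2003). Optimal rates of aggregation. In *Learning Theory and Kernel Machines* 303–313. Springer, Berlin.

[24] Weinstein, A. (2021). On the minimum attainable risk in permutation invariant problems. arXiv:2110.06250.

[25] Wu, B., Weinstein, E. N. and Blei, D. M. (2025). Bayesian empirical Bayes: Simultaneous inference from probabilistic symmetries. arXiv:2512.16239.
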